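# Counterfactual Bounds without Structural Equations: A Complete Criterion for Continuous Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

With categorical variables, counterfactual probabilities can be bounded from a causal graph and data alone. We determine when this remains possible in continuous domains. We allow any acyclic graph with latent confounders, observational data together with any family of experiments, and any nested counterfactual variable. A polynomial-time algorithm extracts a part of the query, which we call its *core*. If the core is empty and the observed densities are bounded above and below, the bounds are informative, whether or not the query is identifiable. If the core is not empty, every regular model can be changed so that the counterfactual approaches any prescribed distribution while the data stay exactly the same. This gives necessary and sufficient graphical conditions for informative bounds on interventional and path-specific probabilities, on risk differences, and on the probability of necessity and sufficiency. For a class of non-identifiable queries we also find the sharp bounds. Finally, we show that the same criterion governs categorical models as their domains are refined.

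## 1 Introduction

A structural causal model (SCM) computes each endogenous variable from its parents by a *structural equation* (SE). In applications we may know the graph and some distributions of the endogenous variables, but rarely the SEs. Many SCMs then agree with what we know, and a counterfactual probability can only be placed between bounds.

For categorical variables there are systematic ways to obtain such bounds: credal networks [19], polynomial programming [6, 22], and the causal EM algorithm [20, 21]. Unknown SEs are replaced by a conservative specification that lists every possible mechanism. Zaffalon, Antonucci and Cabañas [20] leave two issues open. They doubt that SEs can really be dispensed with, because a finite sample may be incompatible with the true equations. They also ask for an extension to continuous domains. Together these raise a question that precedes the design of any algorithm: *for which graphs and queries do continuous data constrain a counterfactual at all, when the SEs are unknown?*

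Two lines of work come close. The first decides whether a query is identifiable, for interventions [15, 18], path-specific effects [1, 14], and nested counterfactuals given arbitrary experiments [5]. A negative answer means that two models with the same data disagree, but it does not say how large the disagreement can be for the data at hand. The second finds failures in particular continuous models. Instrument validity is untestable with a continuous treatment [4, 9, 13], and counterfactual means conditional on a continuous factual outcome have uninformative bounds [11]. Methods for continuous bounds accordingly restrict the SEs [10, 12, 17]. We know of no general criterion for when such restrictions are needed. The recent graphical criterion of [3] concerns another question, namely when categorical bounds are given by a linear program.

In this paper we give such a criterion. It comes from repeatedly deleting the parts of the query whose distribution the data determine. If nothing is left, the bounds are informative (Thm. 1). If something is left, the bounds are vacuous, for every regular data-generating model (Thm. 2). In that case the doubt raised in [20] is justified even with infinite data.

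The criterion differs from identifiability. A mediation query can have informative bounds despite a recanting witness that is confounded with the outcome. Two interventions can have informative bounds separately and vacuous bounds jointly. A risk difference can be bounded although neither of its two risks is.

Our proofs use Tian's c-factors [18] and the idea of spreading parity signs over a tree of confounders, due to Shpitser and Pearl [15]. Evans applied that idea to the bits of continuous variables [8], and studied perturbations of latent-variable models around the uniform distribution [7]. The new step is a perturbation that preserves *given* data exactly, passes through several c-components and counterfactual worlds, and can be repeated without losing strength.

The paper is organised as follows. Sect. 2 defines models, data and queries. Sect. 3 presents the algorithm and its soundness. Sect. 4 establishes completeness. Sect. 5 treats sharp bounds and categorical models. Sect. 6 concludes. All proofs are in Appendix A.

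## 2 Structural Causal Models

Let $\mathbf V$ be a set of $n$ endogenous variables in an acyclic graph $\mathcal G$. Each $V\in\mathbf V$ is either categorical, or continuous with an interval as its domain. It has a reference probability $m_V$, with positive masses or a positive Lebesgue density. Densities are taken relative to products of these references.

The SE of $V$ is $V=f_V(\mathrm{Pa}_V,\mathbf U_V,\xi_V)$. Here $\mathrm{Pa}_V$ are the endogenous parents, $\mathbf U_V\subseteq\mathbf U$ the latent parents, and $\xi_V$ is a private noise. The exogenous variables are mutually independent and have arbitrary standard Borel domains. We call $c=(\mathrm{pa}_V,\mathbf u_V)$ a *context* of $V$.

Throughout, $f_V(c,\xi_V)$ is required to have a *local density* $k_V(\cdot\mid c)$ in each context. This is automatic for categorical variables. For continuous ones it excludes examples that rely on changing SEs on null sets. We may suppose that each $V$ has a parent in $\mathbf U$ with no other child, since such a parent can be absorbed into $\xi_V$.

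Two variables are *linked*, written $V\leftrightarrow W$, if they share a latent parent. A variable linked to another one is *confounded*. A set of variables is *connected* if the links within it make it so. The *c-factor* of $S\subseteq \mathbf V$ is

$$Q[S]:=\mathbb E_{\mathbf U}\prod_{V\in S}k_V(v\mid \mathrm{pa}_V,\mathbf U_V).$$

**Data.** We are given a family $\mathcal Z$ of subsets of $\mathbf V$ with $\emptyset\in\mathcal Z$. For each $Z\in\mathcal Z$ we know $Q[\mathbf V\setminus Z]$, the density of the other variables under interventions on $Z$. An SCM on $\mathcal G$ is *compatible* if it reproduces these functions almost everywhere. The data are *$\kappa$-bounded* if they all lie in $[1/\kappa,\kappa]$ almost everywhere. *Sharp bounds* are infima and suprema over compatible SCMs.

**Queries.** A nested counterfactual is a finite acyclic graph $\Gamma$ whose nodes $\gamma$ have labels $\lambda(\gamma)\in\mathbf V$. There are two kinds of node.

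- An *input* has no parents. Its value is set by intervention.
- A *mechanism node* labelled $V$ has exactly one parent labelled $W$ for each $W\in\mathrm{Pa}_V$, and no other parents. Its value is computed by $f_V$.

All mechanism nodes use the same exogenous values. Those with the same label and parents are merged. There is one sink $o$, a mechanism node, and we call its label $Y$. By acyclicity no other node is labelled $Y$. The query is *interventional* if no label is repeated.

We write $Y_x$ for the value of $o$ when the inputs equal $x$, and $p(y\mid x)$ for its density. Data cannot constrain this at one isolated continuous value of $x$. We therefore draw $x$ from an *input distribution* $\pi$, independently of the exogenous variables, and write $Y_\pi$ for the result. We require that $\pi$ has a density, and that distinct inputs with the same label almost surely get different values. Categorical inputs may be constants, and continuous ones may be confined to arbitrarily short intervals.

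**Example 1.** Take the complete acyclic graph on a treatment $X$, a covariate $L$, a mediator $M$ and an outcome $Y$, in this order. Natural direct and indirect effects are defined through $Y_{x,M_{x'}}$. This query has two inputs $x,x'$ and four mechanism nodes: $L(x)$, $L(x')$, $M(x',L(x'))$ and $o=Y(x,L(x),M)$.

## 3 The Core of a Query

Let $D$ be a set of mechanism nodes. Join two of them if their labels are equal or linked. The resulting components are the *districts* of $D$.

Adapting [15], a *hedge* for a connected set $S\subseteq\mathbf V$ is a connected set $H\supsetneq S$ in which every variable of $H\setminus S$ has a child in $H$. A district $C$ is *determined* if:

1. the nodes of $C\cup\mathrm{pa}(C)$ have pairwise distinct labels; and
2. some $Z\in\mathcal Z$ is disjoint from $\lambda(C)$ and meets every hedge for $\lambda(C)$.

These are the usual conditions for identifying a counterfactual factor [5]. To test the second for $S=\lambda(C)$ and a given $Z$ disjoint from $S$, start from $S'=\mathbf V\setminus Z$ and apply two *reductions* as long as they change $S'$:

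- remove a variable of $S'\setminus S$ that has no child in $S'$;
- replace $S'$ by its connected component containing $S$.

A hedge disjoint from $Z$ survives both, and the final set is either $S$ or such a hedge. Thus $Z$ satisfies the condition exactly when the reductions end at $S$.

> **Algorithm 1.** Given $\mathcal G$, $\mathcal Z$ and $\Gamma$, returns the *core* $T$.
>
> 1. Let $D$ be the set of all mechanism nodes.
> 2. While $D$ has a determined district $C$:
>    - remove $C$ from $D$;
>    - keep only the nodes with a directed path to $o$ inside $D$. This keeps $o$ if $o\in D$, and nothing otherwise.
> 3. Return $T:=D$.

Districts are recomputed at every iteration, and ties are broken arbitrarily. The time is polynomial in the sizes of $\mathcal G$, $\mathcal Z$ and $\Gamma$. An input is *active* if it has a child in $T$. We write $x_T$ for the values of the active inputs.

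**Theorem 1.** *Let the data be $\kappa$-bounded and put $K:=\kappa^{|\Gamma|(2n)^n}$. For every compatible SCM there is a conditional density $t(y\mid x_T)$ such that, almost everywhere,*

$$K^{-1}\,t(y\mid x_T)\le p(y\mid x)\le K\,t(y\mid x_T).$$

*If $T=\emptyset$, this holds with $t\equiv1$.*

**Example 2.** In Ex. 1 let $L\leftrightarrow Y$ be the only link, and let $\mathcal Z=\{\emptyset\}$. The query is not identifiable, as $L$ is a recanting witness [1]. Initially the district $\{L(x),L(x'),o\}$ is not determined, but $\{M\}$ is. Once $M$ is removed, $L(x')$ has no path to $o$. The remaining district $\{L(x),o\}$ is determined. The core is empty, so Thm. 1 bounds the counterfactual density on both sides.

## 4 Completeness and the Limits of Experimental Data

Thm. 1 says nothing about $t$ when the core is not empty. We now show that nothing can be said.

Call a proper ancestor of $Y$ *sensitive* if it is confounded, or if it labels a mechanism node and at least one further node. An SCM is *regular* if its local densities are positive and every sensitive variable $V$ is continuous, with

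$$\lim_{h\to0}\ \sup_c\ \mathrm{TV}\big(f_V(c,\xi_V)+h,\ f_V(c,\xi_V)\big)=0. \tag{1}$$

Here TV is the total variation distance between the two laws. Eq. (1) holds for additive noise with a density, hence for linear Gaussian models. It also holds for local Lebesgue densities that are jointly continuous on compact domains. The outcome may be categorical, and so may unconfounded variables that occur only as inputs, such as randomised treatments.

**Theorem 2.** *Let the data come from a regular SCM and let $T\neq\emptyset$. For every input distribution $\pi$, every conditional density $t(y\mid x_T)$ and every $\varepsilon>0$, some compatible SCM satisfies*

$$\int \mathrm{TV}\big(p(\cdot\mid x),\,t(\cdot\mid x_T)\big)\,\pi(dx)<\varepsilon .$$

The proof hides random signs in remote binary digits of the sensitive variables. Their contributions cancel in every available experiment. In the query they do not cancel, and they give a slight bias to a private coin of $Y$. With many such coins, $Y$ recognises the counterfactual situation, learns the active inputs, and switches to another mechanism.

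Together the two theorems give the criterion.

**Corollary 1.** *Let the data be $\kappa$-bounded and come from a regular SCM. Fix an event $B$ with $0<m_Y(B)<1$.*

*(i) The sharp bounds on $P(Y_\pi\in B)$ are $[0,1]$ if and only if $T\ne\emptyset$. Otherwise they lie within $[\,m_Y(B)/K,\ 1-m_Y(B^c)/K\,]$.*

*(ii) Suppose there is one input, and let $\pi_0,\pi_1$ be concentrated on disjoint sets. Define the risk difference and the probability of necessity and sufficiency by*

$$\mathrm{RD}:=P(Y_{\pi_1}\in B)-P(Y_{\pi_0}\in B),\qquad \mathrm{PNS}:=P(Y_{\pi_1}\in B,\ Y_{\pi_0}\notin B).$$

*If the input is active, their sharp bounds are $[-1,1]$ and $[0,1]$. Otherwise $|\mathrm{RD}|$ and $\mathrm{PNS}$ are at most $K^2/(1+K^2)$.*

Within this class of data, therefore, whether a bound is vacuous does not depend on the observed distributions. In the simplest setting the criterion has a closed form.

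**Corollary 2.** *For an ordinary intervention on a single variable $X$, with $\mathcal Z=\{\emptyset\}$, the core is non-empty if and only if $X$ belongs to a hedge for $\{Y\}$.*

In the next examples the hypotheses of Cor. 1 hold, and each link has its own latent variable.

**Example 3.** In Ex. 1 let $M\leftrightarrow Y$ be the only link. Both districts, $\{L(x),L(x')\}$ and $\{M,o\}$, violate condition 1. The bounds on $P(Y_{1,M_0}\in B)$ are therefore $[0,1]$. This holds with binary $X$ and $Y$, even if *every* experiment is available. By contrast, natural direct effects with a binary mediator admit informative bounds [16].

**Example 4.** Take $L\to M\to Y$, $X\to Y$ and $X'\to M$, with $X\leftrightarrow L$, $L\leftrightarrow Y$ and $X'\leftrightarrow M$. Let $\mathcal Z=\{\emptyset\}$. There is no hedge for $\{Y\}$. Hence the effect of setting all parents of $Y$ is identifiable, and by Cor. 2 an intervention on $X$ alone, or on $X'$ alone, has informative bounds. Under the joint intervention the districts are $\{L,Y\}$ and $\{M\}$, with hedges $\{X,L,Y\}$ and $\{X',M\}$. Nothing is deleted, and the whole response to $(x,x')$ is unconstrained.

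**Example 5.** Take $L\to X\to M\to Y$, with $L\leftrightarrow M$, $L\leftrightarrow Y$ and $X\leftrightarrow Y$. Intervene on $X$, with $\mathcal Z=\{\emptyset\}$. The district $\{M\}$ is determined, and the core is $\{o\}$. The input is not active. Each risk has bounds $[0,1]$, yet RD and PNS have informative bounds.

## 5 Sharp Bounds and Categorical Models

The constant in Thm. 1 is crude. For some queries the construction behind Thm. 2 gives the exact bounds.

Consider an interventional query. Call a mechanism node *free* if the query formed by it and its ancestors has a non-empty core. Split the set of all mechanism nodes into districts, and let $F$ be the union of those that are not determined. For conditional densities $\mathbf t=(t_\gamma)_{\gamma\in F}$ put

$$\Phi(\mathbf t):=\int \mathbf 1[v_o\in B]\prod_{C\text{ determined}}Q[\lambda(C)]\ \prod_{\gamma\in F}t_\gamma(v_\gamma\mid v_{\mathrm{pa}(\gamma)})\ dm\,d\pi ,$$

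where $m$ is the product of the references of the mechanism nodes. The c-factors in this formula are computed from the data.

**Theorem 3.** *Let the data come from a regular SCM. If the query is interventional and every node of $F$ is free, the sharp bounds on $P(Y_\pi\in B)$ are $\inf_{\mathbf t}\Phi(\mathbf t)$ and $\sup_{\mathbf t}\Phi(\mathbf t)$.*

This is inference in a credal network with vacuous local models on $F$. No latent variables or compatibility constraints remain.

**Example 6.** For $X\to M\to Y$ with $X\leftrightarrow M$ and observational data, the sharp bounds under intervention on $X$ are the essential infimum and supremum of $P(Y\in B\mid M=\cdot)$. So the bounds can be informative without being a point. For a linear Gaussian model with a non-zero effect of $M$ on $Y$ and $B=(0,\infty)$, they are $[0,1]$. Boundedness therefore cannot be dropped from Thm. 1.

Vacuity is also visible in finite domains. Take a categorical SCM with positive local densities. Append $q$ independent fair bits to every variable other than $Y$, and let the true SEs of its children ignore them. Inputs receive uniformly random bits. Let $[a_q,b_q]$ be the sharp bounds on $P(Y_\pi\in B)$ for the enlarged data, where $0<m_Y(B)<1$. These are the bounds that causal EM approximates under a conservative specification.

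**Corollary 3.** *If $T=\emptyset$, all the intervals $[a_q,b_q]$ lie in one closed subinterval of $(0,1)$. If $T\neq\emptyset$, there are $c_1,c_2>0$ such that $a_q$ and $1-b_q$ are at most $c_12^{-c_2q}$.*

With a non-empty core, the bounds thus become vacuous at a rate polynomial in the number of states.

## 6 Conclusions

We have given a complete graphical criterion for when a counterfactual can be bounded in continuous domains without knowledge of the SEs. With a non-empty core, any informative answer must come from assumptions beyond the graph and the data. With an empty core and bounded densities, no such assumptions are needed, and an extension of causal EM has non-trivial bounds to approximate.

Two limitations remain. Sharp bounds are given only in the vacuous case and in the class of Thm. 3. Completeness also requires the sensitive variables to be continuous, and the bounds of Balke and Pearl [2] show that some such requirement is necessary. Graphs that mix confounded categorical and continuous variables are the natural next case.

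## A Proofs

**Lemma 1.** *Let $C$ be a determined district. If the data are positive almost everywhere, $Q[\lambda(C)]$ is the same in all compatible SCMs. If they are $\kappa$-bounded, it lies almost everywhere between $\kappa^{-(2n)^n}$ and $\kappa^{(2n)^n}$.*

*Proof.* Follow the at most $n$ reductions from $\mathbf V\setminus Z$ to $\lambda(C)$. Removing a childless variable integrates it out of $Q[S']$, which preserves bounds.

For the other reduction, order $S'$ topologically as $V_1,V_2,\dots$, and let $S'_i$ consist of the first $i$ variables. Each $Q[S'_i]$ is a marginal of $Q[S']$. Since c-factors factorise over connected components, a component $S''$ satisfies Tian's formula [18]

$$Q[S'']=\prod_{i:\,V_i\in S''}Q[S'_i]\big/Q[S'_{i-1}].$$

This raises the bounds to a power of at most $2n$. ∎

**Proof of Theorem 1.** Fix a compatible SCM. For a set $D$ of mechanism nodes, let $P_D(\cdot\mid x)$ be the joint law obtained by computing the nodes of $D$ from their SEs and drawing the other mechanism nodes independently from their references.

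Let $C$ be a determined district of $D$. Each label in $\lambda(C)$ occurs just once in $D$. Condition on $\mathbf U$ and on all $\xi_V$ with $V\notin\lambda(C)$. Then $P_D$ and $P_{D\setminus C}$ generate the nodes in topological order by the same kernels, except at the nodes of $C$. The conditional density of the first law relative to the second is $\prod_{\gamma\in C}k_{\lambda(\gamma)}$. Under $P_{D\setminus C}$ the node values are independent of the latent parents of $\lambda(C)$. Hence

$$dP_D=Q[\lambda(C)]\,dP_{D\setminus C}, \tag{2}$$

where the c-factor is evaluated at the values of $C\cup\mathrm{pa}(C)$. This evaluation is well defined by condition 1.

We must check that the null set in Lemma 1 is avoided. Draw $x$ from the references. The nodes of $C\cup\mathrm{pa}(C)$ have distinct labels, which we order topologically. Under $P_{D\setminus C}$ each of these nodes has a conditional density given $\mathbf U$ and all inputs, draws and noises with earlier labels. They therefore have a joint density. So for almost every $x$, Lemma 1 bounds the ratio in Eq. (2) almost surely, and the same bounds hold between the laws of $o$.

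Discarding nodes with no path to $o$ inside $D$ does not change the law of $o$. After at most $|\Gamma|$ iterations, the true law of $o$ is thus within a factor $K$ of its law under $P_T$. The latter depends only on $x_T$, and equals $m_Y$ if $T=\emptyset$. ∎

For the next four lemmas, fix a regular SCM and assume $T\neq\emptyset$.

Every node of $T\setminus\{o\}$ has a sensitive label. Otherwise it would form a district by itself, without hedges, and would be determined with $Z=\emptyset$. Also, if $H$ is a hedge for the labels $S$ of a district, the variables of $H\setminus S$ are confounded proper ancestors of $Y$. They too are sensitive.

Let $C$ be a district of $T$ with distinct labels, and $H$ a hedge for $S=\lambda(C)$. Choose a child $\mathrm{ch}(W)\in H$ for each $W\in H\setminus S$. The *lift* of $W\in S$ is the node of $C$ labelled $W$. The lift of $W\in H\setminus S$ is the parent labelled $W$ of the lift of $\mathrm{ch}(W)$, provided the latter is a mechanism node.

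**Lemma 2.** *Some variable of $H\setminus S$ lifts to an input.*

*Proof.* Otherwise all of $H$ lifts to a set $\hat H\supsetneq C$ of mechanism nodes, each with a path to $C$ inside $\hat H$. Initially $\hat H\subseteq D$. As long as this holds, $\hat H$ lies in the district containing $C$, which is not deleted. Its nodes also keep their paths to $o$ through $\hat H\cup T$. Thus $\hat H\subseteq T$. Being connected, $\hat H$ lies in $C$, a contradiction. ∎

Given local densities and a law for $\mathbf U$, the *fresh-noise law* of the query draws $x\sim\pi$ and $\mathbf U$, and then gives the mechanism nodes the density $\prod_\gamma k_{\lambda(\gamma)}$. In other words, each node uses its own copy of the private noise. For interventional queries this is the true law.

**Lemma 3.** *For any local densities on our domains and any $\varepsilon>0$, there are SEs with these densities under which the joint law of all nodes is within $\varepsilon$ of the fresh-noise law in total variation.*

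*Proof.* Two mechanism nodes with the same label have two different parents with a common label. Either both parents are inputs, or their label is sensitive and so continuous. In both cases their values differ almost surely under the fresh-noise law. Partition each domain into finitely many cells, so finely that all such pairs fall in different cells with probability at least $1-\varepsilon$.

Let $\xi_V$ have one independent uniform coordinate for each combination of cells of $\mathrm{Pa}_V$. Let $f_V$ apply the quantile function of $k_V(\cdot\mid c)$ to the coordinate selected by the parents. Until some coordinate is used twice, evaluation proceeds exactly as with fresh noise. ∎

A *digit* is a function $d_i(v):=(-1)^{\lfloor 2^iv\rfloor}$. We use a fixed finite number of digits, with indices $\ell+1,\ell+2,\dots$, and let $\ell\to\infty$.

**Lemma 4.** *(a) If $V$ is sensitive, the joint law of these digits under $k_V(\cdot\mid c)$ tends to the uniform law, uniformly in $c$. (b) A non-constant product of digits of continuous nodes, integrated against any fixed integrable function, tends to zero.*

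*Proof.* Choose a coordinate occurring in the product, and let $i$ be the least index occurring there. Translating that coordinate by $2^{-i}$ reverses the sign of the product. The absolute value of the integral is therefore at most half the $L^1$ distance between the integrable function and its translate, both written relative to Lebesgue measure in that coordinate. This distance tends to zero, which proves (b). By Eq. (1) it does so uniformly for $k_V(\cdot\mid c)$, which proves (a). ∎

Now *split* the outcome as follows. Take densities $k_Y(\cdot\mid c,a)$, for $a\in\{\pm1\}^N$, whose average over $a$ is $k_Y(\cdot\mid c)$. The outcome first draws uniform private coins $A=(A_1,\dots,A_N)$ and then draws $Y$ from $k_Y(\cdot\mid c,A)$. We regard $(A,Y)$ as one variable, whose children read only $Y$.

A *key* is a new independent fair sign appended to a variable of $\mathbf U$. It becomes part of the contexts of that variable's children.

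**Lemma 5.** *There is $\beta\in(0,1)$ with the following property. Let $N\ge 1$, and let each of $\psi_1,\dots,\psi_N$ be the constant $1$ or the indicator of a set of values of one active input. For every large $\ell$ there are finitely many keys and positive multipliers $r_V$, bounded uniformly in $\ell$, such that:*

*(a) $r_V$ depends on $V$ and its context, and $k_Vr_V$ is a density in every context. For the outcome, $r_Y$ depends on $(A,Y)$ only through $A$. For $V\ne Y$ not an ancestor of $Y$, $r_V=1$.*

*(b) For every $Z\in\mathcal Z$, $\ \mathbb E_{\rm keys}\prod_{V\notin Z}r_V=1$ identically.*

*(c) With each multiplier evaluated at the values of its node and that node's parents,*

$$\mathbb E_{\rm keys}\prod_{\gamma\text{ mechanism}}r_{\lambda(\gamma)}\ \longrightarrow\ \prod_{j=1}^N\big(1+\beta\,\psi_j(x)\,a_j\big)\qquad(\ell\to\infty).$$

*The convergence is against every function of the node values, $a$ and $\mathbf u$ that is integrable for the product of $\pi$, the references, the uniform law of $A$ and the law of $\mathbf U$. It still holds if $\Gamma$ is enlarged by further nodes not labelled $Y$.*

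*Proof.* We perform $N$ rounds. Each round has one step for each district of $T$. A step multiplies the current local densities $\tilde k_V$ by new factors, and $r_V$ is the product of the factors from all steps. Every digit introduced below has a new index.

*Centred functions.* For a digit $d$, a sign $s$ and a set $\Lambda$ of values of a sensitive variable $V$, put

$$b_{d,s,\Lambda}:=\mathbf 1[\Lambda,\ d=s]-\frac{\tilde k_V(\Lambda,\ d=s\mid c)}{\tilde k_V(\Lambda,\ d=-s\mid c)}\,\mathbf 1[\Lambda,\ d=-s].$$

This function has mean exactly zero under $\tilde k_V(\cdot\mid c)$. It equals exactly $1$ on $\Lambda\cap\{d=s\}$. The set $\Lambda$ is either the whole domain, in which case we omit it, or a level set of another new digit. The *ideal version* of $b_{d,s,\Lambda}$ is $s\,d\,\mathbf 1_\Lambda$.

Choose a child $\mathrm{ch}(\gamma)\in T$ of each $\gamma\in T\setminus\{o\}$. This gives a tree directed to $o$. In round $j$, assign a digit $d_\gamma$ to each such $\gamma$. For $\gamma\in T$ define a function $g_\gamma$ of the variable $\lambda(\gamma)$ and its context, as the product of:

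- an *own factor*, which is $b_{d_\gamma,+}$ if $\gamma\ne o$, and $a_j$ if $\gamma=o$;
- for each $\gamma'$ with $\mathrm{ch}(\gamma')=\gamma$, the digit $d_{\gamma'}$ of the parent variable $\lambda(\gamma')$;
- if $\psi_j$ refers to an input, the factor $\psi_j$ of the corresponding parent variable, included for one chosen child $\gamma\in T$ of that input.

Each $g_\gamma$ is centred. For $\gamma=o$ this is because earlier steps do not involve $a_j$.

*Terms.* A *role* $\rho$ consists of a variable $V_\rho$ and a centred function $g_\rho$ of that variable and its context. A *term* $\alpha$ is a finite list of roles whose variables form a connected set. A variable may occur more than once in the list.

Choose a spanning tree on the roles of $\alpha$ in which adjacent roles have equal or linked variables. For each edge, append a new key to a common latent parent. Let $\sigma_\rho$ be the product of the keys on the edges at $\rho$. Then

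$$\mathbb E\prod_{\rho\in\alpha}\sigma_\rho^{\,n_\rho}=\mathbf 1[\text{all the } n_\rho \text{ have the same parity}]. \tag{3}$$

A step has finitely many terms. It multiplies $\tilde k_V$ by

$$1+\sum_\alpha\theta^{1/|\alpha|}\sum_{\rho\in\alpha:\ V_\rho=V}\sigma_\rho\,g_\rho . \tag{4}$$

Fix $\theta\in(0,1)$ so that this lies in $[1/2,3/2]$ whenever all $|g_\rho|\le2$. The numbers of terms and roles in a step will not depend on $N$, $\psi_j$ or $\ell$, so neither does $\theta$.

In the step for district $C$, every term contains one role *of type $\gamma$* for each $\gamma\in C$. This role has variable $\lambda(\gamma)$ and function $g_\gamma$, modified as described below.

Multiply the factors (4) over $V\notin Z$ and expand. Each variable contributes at most one role. By Eq. (3), only unions of whole terms survive averaging over the new keys. Any two terms of the step share a variable, so they cannot occur together. The average is therefore

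$$1+\theta\sum_{\alpha}\prod_{\rho\in\alpha}g_\rho , \tag{5}$$

where the sum is over the terms whose variables are pairwise distinct and outside $Z$. We choose the terms so that this sum vanishes for all $Z\in\mathcal Z$. As $C$ is not determined, there are three cases.

*Case 1: two nodes of $C$ have the same label.* Use one term, with the unmodified functions $g_\gamma$. The sum in Eq. (5) is empty.

*Case 2: the labels of $C$ are distinct, but two nodes $\nu,\nu'$ of $C\cup\mathrm{pa}(C)$ have the same label $W$.* Say $\nu'\notin C$. If $W$ is continuous, let $e$ be a new digit. If $W$ is categorical, both nodes are inputs, and we let $e$ be the identity. Use one term for each value $s$ of $e$, with two modifications:

- for one child $\gamma\in C$ of $\nu'$, multiply $g_\gamma$ by $\mathbf 1[e(w)\ne s]$;
- if $\nu\notin C$, for one child $\gamma\in C$ of $\nu$ multiply $g_\gamma$ by $\mathbf 1[e(w)=s]$; if $\nu\in C$, replace the own factor of $g_\nu$ by $b_{d_\nu,+,\{e=s\}}$.

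In Eq. (5) the variable $W$ has a single value, so every product is zero.

*Case 3: condition 1 holds and condition 2 fails.* Put $S=\lambda(C)$, and let $\mathcal Z_C$ consist of the members of $\mathcal Z$ disjoint from $S$. For each $Z\in\mathcal Z_C$ choose a hedge $H_Z$ for $S$ disjoint from $Z$. For $I\subseteq\mathcal Z_C$ put $H_I:=S\cup\bigcup_{Z\in I}H_Z$. This is a hedge for $S$ when $I\neq\emptyset$. Choose a new digit $e_I$, and a child $\mathrm{ch}_I(W)\in H_I$ for each $W\in H_I\setminus S$.

Use one term for each $I$ and each $s\in\{\pm1\}^{H_I\setminus S}$. It consists of the typed roles and, for each $W\in H_I\setminus S$, an *auxiliary* role with variable $W$ and function $b_{e_I,s_W}$. For each such $W$, multiply the role at $\mathrm{ch}_I(W)$ by $\mathbf 1[e_I(w)=s_W]$. Finally multiply one role by $(-1)^{|I|}$.

Since $b_{e_I,s_W}=1$ on $\{e_I=s_W\}$, the product of the roles of this term is exactly

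$$(-1)^{|I|}\prod_{\gamma\in C}g_\gamma\prod_{W\in H_I\setminus S}\mathbf 1[e_I(w)=s_W].$$

Summing over $s$ leaves $(-1)^{|I|}\prod_\gamma g_\gamma$. If $Z$ meets $S$, no term enters Eq. (5). If $Z\in\mathcal Z_C$, the indices $I$ that enter are the subsets of $\{Z'\in\mathcal Z_C:H_{Z'}\cap Z=\emptyset\}$. This family contains $Z$, so the signs $(-1)^{|I|}$ sum to zero.

*Proof of (a) and (b).* We show by induction over the steps that each function $b$ differs from its ideal version by $o(1)$, uniformly in values, contexts and keys. By the induction hypothesis, the earlier factors at $V$ are uniformly close to their ideal versions. Those depend on the value of $V$ only through digits other than the ones used in the present $b$. By Lemma 4(a), the present digits are asymptotically uniform under $\tilde k_V$. So the ratio defining $b$ tends uniformly to $1$.

For large $\ell$, all roles are thus well defined and bounded by $2$. The factors (4) lie in $[1/2,3/2]$ and have mean one, which gives (a). For (b), average over the keys one step at a time, starting from the last. Each time, Eq. (5) equals $1$.

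*Proof of (c).* We may replace all functions $b$ by their ideal versions, at a uniform error $o(1)$. The expression in (c) then becomes a polynomial in the digits of the nodes, whose coefficients do not depend on $\ell$. By Lemma 4(b), its limit is its average when all digits of all nodes are independent fair signs. Different rounds use different keys and digits, so this average factorises over rounds.

Expand the product for round $j$. A summand places on each mechanism node at most one role from each step, with matching label. We determine the summands with non-zero average.

The digit $d_\gamma$ occurs in only two ways: at a node carrying a role of type $\gamma$, and at the $\lambda(\gamma)$-parent of a node carrying a role of type $\mathrm{ch}(\gamma)$. At every node it must occur an even number of times. Hence type $\gamma$ is carried exactly by those nodes that are the $\lambda(\gamma)$-parent of an odd number of carriers of type $\mathrm{ch}(\gamma)$. Only $o$ can carry type $o$. By induction along the tree, either no typed role is used, or each type $\gamma$ is carried by the node $\gamma$ and by no other.

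Now suppose a node carries an auxiliary role with index $I$ and variable $W$. This role is odd in the digit $e_I$ of that node, so another factor must involve the same digit of the same node. The node must therefore be the $W$-parent of a carrier of a role with index $I$ and variable $\mathrm{ch}_I(W)$. Repeating the argument, we reach a typed role with index $I$, which sits in $C$. So the original node is the lift of $W$ for the hedge $H_I$. In particular, a summand without typed roles has no roles at all. It contributes $1$.

In the other summands each type is used once. By Eq. (3), the typed roles of a district all come from one term, and every role of that term is used. In Case 3, a term with $I\ne\emptyset$ would thus require all of $H_I$ to lift to mechanism nodes. Lemma 2 excludes this. Hence $I=\emptyset$, and no auxiliary role is used.

In the surviving summands the digits $d_\gamma$ cancel in pairs, and each district contributes a factor $\theta$. A district in Case 2 also contributes, after summing over $s$, the factor $\mathbf 1[e(v_\nu)\neq e(v_{\nu'})]$. This is $\pi$-almost surely $1$ if $W$ is categorical, and has average $1/2$ otherwise. Round $j$ therefore gives $1+\beta\psi_j(x)a_j$, where $\beta$ is the product of these constants.

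Further nodes not labelled $Y$ change nothing in this argument. ∎

**Proof of Theorem 2.** Choose finite partitions of the domains of the active inputs, and a density $t_i$ for each product cell $i$, so that $t_{i(x)}$ is within $\varepsilon$ of $t(\cdot\mid x_T)$ in $\pi$-mean total variation. Averages of $t$ over sufficiently fine cells will do. For $\tau>0$ put

$$\delta_i(c):=\int\big(t_i-\tau k_Y(\cdot\mid c)\big)_+\,dm_Y,\qquad k^i(\cdot\mid c):=\min\{t_i,\ \tau k_Y(\cdot\mid c)\}+\delta_i(c)\,k_Y(\cdot\mid c).$$

Then $k^i$ is a density, $k^i\le(\tau+1)k_Y$, and $\mathrm{TV}(k^i,t_i)\le\delta_i$. Since $k_Y>0$, each $\delta_i$ decreases to zero as $\tau\to\infty$. Fix $\tau$ so that $\max_i\delta_i$, evaluated at the context of $o$, has mean below $\varepsilon$ under the original fresh-noise law.

Arrange the coins in blocks of size $N_0$. One block has $\psi_j=1$. For each cell of each partition, a further block has $\psi_j$ equal to the indicator of that cell. A block is *on* if the mean of its coins exceeds $\beta/2$. Let $\mathcal A_i$ be the event that the blocks that are on are exactly the constant block and those of the cells forming $i$.

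These events are disjoint. By Hoeffding's inequality, their probabilities $\eta_i$ under uniform coins sum to at most $\eta:=\exp(-N_0\beta^2/8)$. Choose $N_0$ so that $\eta(\tau+1)<1$ and $\eta$ times the number of blocks is below $\varepsilon$. Define

$$k_Y(\cdot\mid c,a):=\begin{cases}k^i(\cdot\mid c)&\text{if } a\in\mathcal A_i,\\[4pt] \dfrac{k_Y(\cdot\mid c)-\sum_i\eta_i\,k^i(\cdot\mid c)}{1-\sum_i\eta_i}&\text{otherwise.}\end{cases}$$

These are densities with average $k_Y(\cdot\mid c)$, so they split the outcome.

Apply Lemma 5, and take $k_Vr_V$ as the new local densities, with the coins summed out at $Y$. By part (b), the new model has exactly the given data.

By part (c), its fresh-noise law, with the coins retained, converges on bounded measurable functions to the following law. The inputs, $\mathbf U$ and the nodes other than $o$ have their original distribution. Given these, the coins are independent with means $\beta\psi_j(x)$. Under this limit, Hoeffding's inequality gives $A\in\mathcal A_{i(x)}$ with probability above $1-\varepsilon$. Hence the bounded function

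$$\mathrm{TV}\big(k_Y(\cdot\mid c,A),\ t(\cdot\mid x_T)\big),$$

which depends on neither $\ell$ nor the keys, has mean below $3\varepsilon$. The same holds in the new model for large $\ell$.

As $r_Y$ does not involve $y$, the law of $o$ given $x$ is a mixture of the densities $k_Y(\cdot\mid c,A)$. By convexity its mean distance from $t$ is below $3\varepsilon$. Lemma 3 supplies SEs at a further cost $\varepsilon$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

**Proof of Corollary 1.** (i) If $T=\emptyset$, integrate the lower bound of Thm. 1 over $B$ and over $B^c$. Otherwise apply Thm. 2 with $t$ supported on $B$, and then on $B^c$.

(ii) Write $p_i=P(Y_{\pi_i}\in B)$. Always $p_1-p_0\le\mathrm{PNS}\le\min\{p_1,1-p_0\}$. If the input is active, Thm. 2 with $\pi=(\pi_0+\pi_1)/2$ brings $(p_0,p_1)$ arbitrarily close to $(0,1)$, and also to $(1,0)$. If it is not active, Thm. 1 gives $p_1\le K^2p_0$. Then $\min\{p_1,1-p_0\}\le K^2/(1+K^2)$. Exchanging the indices bounds $-\mathrm{RD}$. ∎

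**Proof of Corollary 2.** Let $H\ni X$ be a hedge for $\{Y\}$. At any iteration, if $C$ is the district of $o$, then $H\cup\lambda(C)$ is a hedge for $\lambda(C)$. So $o$ is never removed.

Conversely, let $T\ne\emptyset$. Condition 1 always holds here, so the labels of each district of $T$ have a hedge. By Lemma 2 all these hedges contain $X$. Their union is thus connected, and each of its variables other than $Y$ has a child in it. It is a hedge for $\{Y\}$. ∎

**Proof of Theorem 3.** In any compatible SCM, condition on the latent parents of $\lambda(F)$. They are disjoint from those of the determined districts. By Lemma 1, $P(Y_\pi\in B)$ is then an average of values of $\Phi$. This proves that the bounds are valid.

For sharpness, fix $\mathbf t$ and list $F$ as $\gamma_1,\dots,\gamma_r$ in a topological order of $\mathcal G$. For an SCM $\mathcal M$, let $\mathcal M^{(j)}$ be obtained by replacing the local densities at $\gamma_j,\dots,\gamma_r$ with those in $\mathbf t$. If $\mathcal M$ is compatible, the query probability in $\mathcal M^{(1)}$ is $\Phi(\mathbf t)$. Also $\mathcal M^{(r+1)}=\mathcal M$. It is therefore enough to prove the following claim and apply it for $j=1,\dots,r$.

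*Claim.* For every regular compatible $\mathcal M$ there is a regular compatible $\mathcal N$ such that the query probabilities in $\mathcal N^{(j+1)}$ and $\mathcal M^{(j)}$ are as close as we wish.

Approximate $t_{\gamma_j}$, in mean total variation under the law of the parents of $\gamma_j$, by a conditional density with finitely many distinct rows. Since $\gamma_j$ is free, the construction of Thm. 2 applies to the query ending at $\gamma_j$. Use only the constant block, and use this conditional density in place of $t_i$. This is allowed because the parents belong to the context. The resulting model $\mathcal N$ is compatible.

The construction neither changes nor uses the local densities at $\gamma_{j+1},\dots,\gamma_r$. Apply Lemma 5(c), enlarged to the whole query, to the joint density of $\mathcal M^{(j+1)}$ with $\gamma_j$ split. As $\ell\to\infty$, the law of $\mathcal N^{(j+1)}$ converges on every event. The limit differs from the law of $\mathcal M^{(j)}$ only in the local density at $\gamma_j$, which uses the truncated approximation of $t_{\gamma_j}$ with probability at least $1-\eta$. That difference can be made arbitrarily small in total variation.

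It remains to check that $\mathcal N$ is regular. Positivity is preserved by construction. Eq. (1) says that translations are uniformly continuous in $L^1$ on a family of Lebesgue densities. It holds for finite families, and is preserved by minima and by finite linear combinations with bounded coefficients. It is also preserved by multiplication by a fixed digit, because such a family gives uniformly small mass to the $h$-neighbourhood of a fixed grid. To see this, average the densities over shifts in $[0,h_0]$. For small $h_0$ this changes all probabilities uniformly little, and afterwards the mass of the neighbourhood is $O(h/h_0)$. The new local densities arise by these operations alone. ∎

**Proof of Corollary 3.** With uniform references, the enlarged data are $\kappa$-bounded with $\kappa$ independent of $q$. Thm. 1 gives the first statement.

For the second, repeat the proof of Thm. 2 with $t$ uniform on $B$ or on $B^c$, using only the constant block. Use half of the appended bits as the digits, and always use a digit in Case 2. These digits are exactly uniform. Every function $b$ thus equals its ideal version, and Lemma 5(c) holds with equality against functions that ignore the bits.

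A constant $\tau$ gives $\delta_i=0$. Each round needs a constant number of digits, so $N_0$ can be taken proportional to $q$, and $\eta$ is exponentially small in $q$. The unused bits remain independent and fair. The error in Lemma 3 is therefore at most $|\Gamma|^22^{-q/2}$. Enlarging $c_1$ covers the small values of $q$. ∎
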